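\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\ket}[1]{\lvert #1\rangle}
\newcommand{\bra}[1]{\langle #1\rvert}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\E}{\mathbb{E}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\eps}{\epsilon}
\newcommand{\Hm}{H_{\min}^{\epsilon}}
\newcommand{\Ic}{I_{\min}^{\epsilon}}
\DeclareMathOperator{\Tr}{Tr}

\title{\bf A short proof of the one-shot rate splitting inner bounds for fully quantum channels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the one-shot inner bound of Chakraborty, Nema and Sen for sending quantum information over a finite dimensional two-sender quantum multiple access channel (QMAC), with limited or no entanglement assistance. In our code the senders erase their registers by local unitaries, and the receiver restores them by running a similar erasure backwards. Both erasures imitate the same random rank one operator, which commutes with the channel. The analysis consists of a variance computation for random phases and a three-term telescoping sum. It quotes only Uhlmann's theorem and standard norm inequalities. The proof covers arbitrary independent pure message states with side information at the receiver, and it allows smoothing parameter $\eps$, in place of $O(\eps^2)$, at error $O(\sqrt\eps)$. The same argument proves their one-shot inner bound for the quantum interference channel (QIC).
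\end{abstract}

\section{Introduction}

In a multiple access channel, Alice and Bob each control one input of a noisy channel, and Charlie must recover both of their messages from its output. For a classical channel used many times, each product input distribution gives a pentagon of achievable rates \cite{Ahlswede,Liao}. Charlie reaches its two dominant corners by \emph{successive cancellation}, that is, by decoding one message and using it to help decode the other. Grant et al.\ \cite{Grant} reach the points in between by \emph{rate splitting}: Alice acts as two virtual senders Alice$_0$ and Alice$_1$, and Charlie decodes in the order Alice$_0$, Bob, Alice$_1$. The interference channel is the variant in which Bob's message is meant for a second receiver, Damru.

For quantum messages, Yard, Hayden and Devetak \cite{Yard} found the regularised capacity region of the QMAC in the asymptotic iid setting. In the one-shot setting, Dupuis \cite{Dupuis} treated the point-to-point channel with limited entanglement assistance. Chakraborty, Nema and Sen \cite{CNS} then used rate splitting to obtain smooth one-shot inner bounds for the QMAC and the QIC. Their QMAC bound is the main subject of this paper.

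Most of the work in \cite{CNS} has a single source. The decoder for a message is built for the situation in which the later messages have already been encoded. Its error is therefore governed by the entropy of a random, unnormalised intermediate state. To return to the fixed control state, one needs trace estimates, approximate data processing inequalities for almost trace preserving maps, and a joint derandomisation of all these bounds.

In this paper we build every encoding and decoding step for the fixed control state. To each message we attach an operator $G_i=\ket0\bra{g_i}$, where $g_i$ is a vector of independent random phases. It acts on the message together with its control register. The proof has three steps.
\begin{enumerate}
\item Under an entropic condition, $G_i$ acts on the fixed state almost as a local unitary does.
\item These approximations can be multiplied, because $\E\,G_i^\dagger G_i=\I$. The other $G_j$ leave the mean square length of an error vector unchanged.
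\item So $G=G_1G_2G_3$ is imitated by a unitary $T$ of the senders before the channel, and by a unitary $V$ of the receiver after it. Since $G$ commutes with the channel, $T$ encodes and $V^\dagger$ decodes.
\end{enumerate}
The second step is a one-line identity, and it replaces the whole analysis of intermediate states. We never take the entropy of a random state or renormalise a vector, and we derandomise by a single averaging. For finite dimensional systems and independent pure message states, we recover the one-shot QMAC and QIC results of \cite{CNS} in full, with explicit constants and more smoothing.

\paragraph{Related Works:}
Another route to the QMAC is multipartite decoupling by tensor products of random unitaries. It was developed without smoothing in \cite{CNS2}. Colomer and Winter \cite{CW} obtained partial smoothing through an expansion with one term for every nonempty set of senders, found independently by Cheng, Gao and Berta \cite{CGB}. Sen \cite{Sen} obtained full smoothing and deduced the one-shot pentagon with limited assistance. That route requires a multipartite decoupling theorem, and then entropic chain rules if one wants to pass from constraints on sets of senders to successive constraints. Our proof requires neither, and it contains no Haar integral. Section~\ref{sec:iid} shows that our code also yields the pentagon in a few more lines.

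Several ingredients are borrowed. Lemma~\ref{lem:one} is a variant of Dupuis' decoupling theorem, and the use of Uhlmann's theorem for the encoder as well as the decoder follows his thesis \cite{Dupuis}. The closest precursor of the lemma is the work of Cheng, Dupuis and Gao \cite{CDG}. They contract the message and control registers jointly with a random maximally entangled vector, and their Lemmas 5 and 7 are the Haar counterparts of \eqref{eq:two}. The passage from the $1$-norm to a weighted $2$-norm is Renner's \cite{Renner}. Random phase vectors are a standard tool for estimating traces \cite{Hutchinson,Jin}, and related random vectors appear in Gaussian quantum codes \cite{HSW} and random tensor networks \cite{RTN}. Handling quantum senders one at a time goes back to \cite{HOW,Yard}. Running one decoupling step forwards and another backwards is familiar from state redistribution \cite{Oppenheim,YBW}. Our contribution is to carry out successive cancellation on vectors, against a fixed state, by one argument that serves both ends of the channel (Lemmas~\ref{lem:many} and~\ref{lem:code}).

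\section{Organisation of the Paper}

Sections~\ref{sec:prelim} and~\ref{sec:codes} contain definitions and the standard facts that we quote. Section~\ref{sec:tools} proves three lemmas, one for each step above. Section~\ref{sec:main} deduces the inner bounds for the QMAC and the QIC. Section~\ref{sec:iid}, which is not needed for these bounds, treats the pentagon and the iid limit for the QMAC.

\section{Preliminaries}\label{sec:prelim}

\subsection{Notation}

All systems are finite dimensional and logarithms are to base $2$. Superscripts name registers, and dropping a register from a state means tracing it out. Identity factors are omitted. We write $\norm{\cdot}$ for the length of a vector, $\norm{\cdot}_p$ for the Schatten $p$-norm, and $N\cdot Y:=NYN^\dagger$. The symbol $\varnothing$ denotes a one dimensional register.

\subsection{Smooth Entropies}

We use the same entropies as \cite{CNS}.

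\begin{definition}[Smooth conditional entropies]
For a state $\rho^{XF}$ and $0\le\eps<1$, let
\begin{align*}
H_2^\eps(X|F)_\rho&:=-2\log\inf_{\rho',\tau}\norm{\tau^{-1/4}\cdot\rho'}_2,\\
\Hm(X|F)_\rho&:=-\log\inf_{\rho',\tau}\min\{\lambda:\rho'\le\lambda\,\I^X\otimes\tau\}.
\end{align*}
Here $\tau$ ranges over nonsingular states on $F$, and $\rho'$ over subnormalised states on $XF$ whose purified distance $(1-\norm{\sqrt\rho\sqrt{\rho'}}_1^2)^{1/2}$ from $\rho$ is at most $\eps$. For a pure state on $XF\bar F$ we put
\[
\Ic(X\rangle\bar F):=-H_{\max}^\eps(X|\bar F):=\Hm(X|F).
\]
\end{definition}

Every such $\rho'$ satisfies $\norm{\rho-\rho'}_1\le2\eps$ \cite{TCR10}. Also,
\begin{equation}\label{eq:h2}
H_2^\eps(X|F)\ge\Hm(X|F),
\end{equation}
since $\rho'\le\lambda\,\I\otimes\tau$ gives $\norm{\tau^{-1/4}\cdot\rho'}_2^2=\Tr[\rho'\,(\tau^{-1/2}\cdot\rho')]\le\lambda$.

\subsection{Miscellaneous Useful Facts}

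\begin{fact}[Uhlmann]\label{fact:uhlmann}
Let $u,v$ be vectors on $W\bar W$, not necessarily normalised, with marginals $\alpha,\beta$ on $W$. Then some unitary $V$ on $\bar W$ satisfies $\norm{u-Vv}^2\le\norm{\alpha-\beta}_1$.
\end{fact}

Indeed, Uhlmann's theorem \cite{Uhlmann} provides $V$ with $\langle u,Vv\rangle=\norm{\sqrt\alpha\sqrt\beta}_1\ge\Tr[\sqrt\alpha\sqrt\beta]$. Hence $\norm{u-Vv}^2\le\norm{\sqrt\alpha-\sqrt\beta}_2^2\le\norm{\alpha-\beta}_1$, the last step being the Powers--St{\o}rmer inequality \cite{PS}.

\begin{fact}[H\"older]\label{fact:holder}
For an operator $Y$ and a nonsingular state $\tau$ on the same space, $\norm{Y}_1\le\norm{\tau^{-1/4}\cdot Y}_2$.
\end{fact}

This is H\"older's inequality with exponents $4,2,4$, as $\norm{\tau^{1/4}}_4=1$.

\section{Quantum Channel Codes: Definitions}\label{sec:codes}

A QMAC is a channel $\mathcal N^{A'B'\to C}$ and a QIC is a channel $\mathcal N^{A'B'\to CD}$. Alice supplies $A'$, Bob supplies $B'$, Charlie receives $C$ and Damru receives $D$. We write $U$ for a Stinespring isometry of $\mathcal N$ and $E$ for its environment.

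\begin{definition}[Messages and codes]
Message $i$ is a pure state $\ket{\psi_i}^{M_iJ_iR_i}$. Its sender holds $M_i$, its receiver holds the side information $J_i$, and nobody acts on the reference $R_i$. The joint state of the messages is $\psi:=\bigotimes_i\psi_i$.

A \emph{code} consists of one CPTP map for each party. A sender maps her message registers to her channel input. A receiver maps his channel output and side information to the registers $M_iJ_i$ of the messages addressed to him. The \emph{error} is $\norm{\rho_{\rm out}-\psi}_1$, where $\rho_{\rm out}$ is the state of all the $M_iJ_iR_i$ after encoding, one use of $\mathcal N$, and decoding.
\end{definition}

Sending $Q_i$ qubits with the help of $E_i$ ebits is the following special case. The register $M_i$ has two factors. One is maximally entangled with $R_i$, of dimension $2^{Q_i}$, and the other with $J_i$, of dimension $2^{E_i}$. The unassisted case is $E_i=0$. Taking $\rho'=\rho$ and $\tau$ maximally mixed gives
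\begin{equation}\label{eq:epr}
H_2^\eps(M_i|J_iR_i)\ge-Q_i-E_i,\qquad H_2^\eps(M_i|R_i)\ge E_i-Q_i.
\end{equation}

\section{Quantum Rate Splitting I}\label{sec:tools}

\subsection{Control States and Rate Splitting}

Each message is given a \emph{control register} $X_i$. A \emph{control state} is a product $\ket\sigma=\ket\Omega\ket\Delta$ of two pure states. Here $\Omega$ is a state of $A'$ and the control registers of Alice's messages, and $\Delta$ is the analogous state for Bob. Entropies with subscript $\sigma$ that involve channel outputs refer to $U\ket\sigma$. We put
\[
S_i:=X_iM_i,\qquad \Psi:=\ket\sigma\otimes\ket\psi.
\]

Rate splitting uses three messages. We number them in decoding order, so that messages $1,2,3$ belong to Alice$_0$, Bob and Alice$_1$. Thus
\begin{equation}\label{eq:control}
\ket\sigma=\ket\Omega^{X_1X_3A'}\ket\Delta^{X_2B'}.
\end{equation}
In \cite{CNS} the registers $X_1,X_2,X_3$ are called $A_0'',B'',A_1''$, and Alice's state is obtained from a pure state on $A''A'$ by a splitting isometry $U_\theta^{A''\to A_0''A_1''}$. We allow any pure $\Omega$, which covers every splitting scheme and every $\theta$.

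\subsection{Tools for Successive Cancellation: Random Erasers}

\begin{definition}[Random eraser]
Let $S$ have orthonormal basis $\ket0,\ket1,\dots$, and let $\ket g:=\sum_s g(s)\ket s$, where the $g(s)$ are independent uniformly random fourth roots of unity. The \emph{random eraser} on $S$ is $G:=\ket0\bra g$.
\end{definition}

The vector $g$ is deliberately left unnormalised, so that
\begin{equation}\label{eq:iso}
\E\,G^\dagger G=\E\,\ket g\bra g=\I.
\end{equation}
The first lemma says when $G$ can be imitated by a unitary that avoids prescribed registers $F$ and $K$.

\begin{lemma}[One eraser]\label{lem:one}
Let $v=\ket\sigma^{XF\bar F}\ket\psi^{MK\bar K}$ be a product of two pure states, let $\eps,\eps'\in[0,1)$, and let $G$ be the random eraser on $S=XM$. There is a unitary $V$ on $S\bar F\bar K$, depending on $g$, such that
\[
\E\norm{(G-V)v}^2\le2^{-\frac12H_2^\eps(X|F)_\sigma-\frac12H_2^{\eps'}(M|K)_\psi}+4(\eps+\eps').
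\]
\end{lemma}

\begin{proof}
Put $W=FK$ and $\rho=\sigma^{XF}\otimes\psi^{MK}$. For a Hermitian operator $Y$ on $SW$ with blocks $Y_{st}=\bra sY\ket t$, define
\[
\Lambda(Y):=\bra gY\ket g-\Tr_SY=\sum_{s\ne t}\overline{g(s)}\,g(t)\,Y_{st}.
\]
The marginals of $Gv$ and $v$ on $W$ differ by $\Lambda(\rho)$. By Fact~\ref{fact:uhlmann}, it suffices to bound $\E\norm{\Lambda(\rho)}_1$. We have
\begin{equation}\label{eq:two}
\E\norm{\Lambda(Y)}_2^2\le\norm Y_2^2,\qquad \E\norm{\Lambda(Y)}_1\le2\norm Y_1.
\end{equation}
For the first bound, $\E g(s)=\E g(s)^2=0$ makes the random variables $\overline{g(s)}g(t)$, $s\ne t$, orthonormal. So the left side equals $\sum_{s\ne t}\norm{Y_{st}}_2^2$. For the second, suppose that $Y\ge0$. Then $\bra gY\ket g$ and $\Tr_SY$ are both positive, with expected trace $\Tr Y$ by \eqref{eq:iso}. For general $Y$, apply this to its positive and negative parts.

Now take any candidates $(\sigma',\tau_1)$ and $(\psi',\tau_2)$ in the definitions of the two entropies. Put $\rho'=\sigma'\otimes\psi'$ and $\tau=\tau_1\otimes\tau_2$, so that $\norm{\rho-\rho'}_1\le2(\eps+\eps')$. Conjugation by $\tau^{-1/4}$ acts only on $W$ and therefore commutes with $\Lambda$. Fact~\ref{fact:holder} and \eqref{eq:two} give
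\begin{equation}\label{eq:smooth}
\begin{aligned}
\E\norm{\Lambda(\rho)}_1
&\le\E\norm{\Lambda(\tau^{-1/4}\cdot\rho')}_2+\E\norm{\Lambda(\rho-\rho')}_1\\
&\le\norm{\tau_1^{-1/4}\cdot\sigma'}_2\,\norm{\tau_2^{-1/4}\cdot\psi'}_2+4(\eps+\eps').
\end{aligned}
\end{equation}
Take the infimum over the candidates.
\end{proof}

The bound is unchanged if $v$ is tensored with a unit vector on further registers. We use this below for the messages, and the factor of the control state, that are not involved in a given step.

From now on $G_1,\dots,G_k$ are independent random erasers on $S_1,\dots,S_k$, with phase vectors $g_1,\dots,g_k$, and $G:=G_1\cdots G_k$.

\begin{lemma}[Successive cancellation]\label{lem:many}
Let $v$ be a fixed vector. For each $i$, let $V_i$ be a unitary that depends only on $g_i$, acts trivially on $S_{i+1},\dots,S_k$, and satisfies $\E\norm{(G_i-V_i)v}^2\le\delta_i$. Then
\[
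\E\norm{(G-V_1\cdots V_k)v}\le\sum_{i=1}^k\sqrt{\delta_i}.
\]
\end{lemma}

\begin{proof}
Both $G_i$ and $V_i$ commute with $G_{i+1},\dots,G_k$, so the following sum telescopes:
\[
G-V_1\cdots V_k=\sum_{i=1}^kV_1\cdots V_{i-1}\;G_{i+1}\cdots G_k\;(G_i-V_i).
\]
Apply the $i$th term to $v$. The vector $(G_i-V_i)v$ is independent of $g_{i+1},\dots,g_k$, so by \eqref{eq:iso} the factor $G_{i+1}\cdots G_k$ preserves its mean square length. The factor $V_1\cdots V_{i-1}$ is unitary. The resulting vector therefore has expected length at most $\sqrt{\delta_i}$.
\end{proof}

\begin{lemma}[Erase and restore]\label{lem:code}
Fix values of $g_1,\dots,g_k$. Let $T$ be a tensor product of one unitary per sender, acting on her channel input and the registers $S_i$ of her messages. Let $V$ be a tensor product of one unitary per receiver, acting on his channel output and the registers $S_iJ_i$ of the messages addressed to him. Then there is a code with error at most
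\[
2\norm{(G-T)\Psi}+2\norm{(G-V)U\Psi}.
\]
\end{lemma}

\begin{proof}
The senders prepare $\Omega$ and $\Delta$, apply $T$, discard $S=S_1\cdots S_k$, and feed $A'B'$ to the channel. The receivers prepare fresh registers $S_i$ in the state $\ket0$, apply $V^\dagger$, and output the registers $M_iJ_i$. All these operations are local.

Discarding $S$ and preparing it afresh is described by the isometry $Z\ket s^S=\ket0^S\ket s^{\hat S}$, where $\hat S$ is the discarded copy and $\ket0^S=\ket{0\cdots0}$. The final global state is thus $V^\dagger ZUT\Psi$. Since $G$ commutes with $U$ and leaves $S$ in the state $\ket0$, we have $ZUG\Psi=GU\Psi\otimes\ket0^{\hat S}$. Hence
\begin{align*}
\norm{V^\dagger ZUT\Psi-U\Psi\otimes\ket0^{\hat S}}
&=\norm{ZU(T-G)\Psi+(G-V)U\Psi\otimes\ket0^{\hat S}}\\
&\le\norm{(G-T)\Psi}+\norm{(G-V)U\Psi}.
\end{align*}
The two vectors on the left are unit vectors, and their marginals on the registers $M_iJ_iR_i$ are $\rho_{\rm out}$ and $\psi$. The $1$-norm distance between two pure states is at most twice the distance between their vectors, and a partial trace cannot increase it.
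\end{proof}

\section{Quantum Rate Splitting II}\label{sec:main}

Fix $\eps\in(0,1)$. For a set $F$ of registers of $\ket\sigma$ or $U\ket\sigma$, define the encoding and decoding errors
\begin{align*}
e_i(F)&:=2^{-\frac12H_2^\eps(X_i|F)_\sigma-\frac12H_2^\eps(M_i|J_iR_i)_{\psi_i}}+8\eps,\\
d_i(F)&:=2^{-\frac12H_2^\eps(X_i|F)_\sigma-\frac12H_2^\eps(M_i|R_i)_{\psi_i}}+8\eps.
\end{align*}
They differ because a sender cannot act on $J_i$, whereas the receiver can. Let
\[
\delta_{\rm enc}:=\sqrt{e_2(\varnothing)}+\min\Big\{\sqrt{e_1(X_3)}+\sqrt{e_3(\varnothing)},\ \sqrt{e_3(X_1)}+\sqrt{e_1(\varnothing)}\Big\}.
\]

\subsection{The QMAC}

\begin{proposition}\label{prop:qmac}
For every QMAC, every control state \eqref{eq:control} and all pure message states $\psi_1,\psi_2,\psi_3$, there is a code with error at most
\[
2\delta_{\rm enc}+2\Big(\sqrt{d_1(X_2X_3E)}+\sqrt{d_2(X_3E)}+\sqrt{d_3(E)}\Big).
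\]
\end{proposition}

For maximally entangled messages this gives the main theorem.

\begin{theorem}\label{thm:qmac}
Fix a QMAC, a control state \eqref{eq:control} and $\eps\in(0,1)$. Suppose that the qubit and ebit numbers $Q_i,E_i$ satisfy
\begin{align*}
Q_1+E_1&\le\Hm(X_1|X_3)_\sigma+2\log\eps,& Q_1-E_1&\le\Ic(X_1\rangle C)_\sigma+2\log\eps,\\
Q_2+E_2&\le\Hm(X_2)_\sigma+2\log\eps,& Q_2-E_2&\le\Ic(X_2\rangle CX_1)_\sigma+2\log\eps,\\
Q_3+E_3&\le\Hm(X_3)_\sigma+2\log\eps,& Q_3-E_3&\le\Ic(X_3\rangle CX_1X_2)_\sigma+2\log\eps,
\end{align*}
or the same constraints with the indices $1$ and $3$ exchanged in the left column. Then, in one channel use and with error at most $36\sqrt\eps$, Alice can send $Q_A=Q_1+Q_3$ qubits using $E_A=E_1+E_3$ ebits while Bob sends $Q_B=Q_2$ qubits using $E_B=E_2$ ebits.
\end{theorem}

\begin{proof}
The state $U\ket\sigma$ is pure on $X_1X_2X_3CE$. So the three coherent informations equal $\Hm(X_1|X_2X_3E)$, $\Hm(X_2|X_3E)$ and $\Hm(X_3|E)$. By \eqref{eq:h2} and \eqref{eq:epr}, each of the six relevant errors in Proposition~\ref{prop:qmac} is at most $\eps+8\eps$. The total is at most $2\cdot6\cdot3\sqrt\eps$.
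\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:qmac}]
Apply Lemma~\ref{lem:one} twice to each $G_i$. Before the channel, use $\Omega$ or $\Delta$ together with $\psi_i$, and take $K=J_iR_i$. This gives a unitary $T_i$ with $\E\norm{(G_i-T_i)\Psi}^2\le e_i(F)$. After the channel, use $U\ket\sigma$ together with $\psi_i$, and take $K=R_i$. This gives a unitary $V_i$ with $\E\norm{(G_i-V_i)U\Psi}^2\le d_i(F)$. We choose $F$ as follows.
\[
\begin{array}{c|cc|cc}
 &\multicolumn{2}{c|}{\text{Encoding}}&\multicolumn{2}{c}{\text{Decoding}}\\
i&F&T_i\text{ acts on}&F&V_i\text{ acts on}\\ \hline
1&X_3&S_1A'&X_2X_3E&S_1J_1C\\
2&\varnothing&S_2B'&X_3E&S_2J_2CX_1\\
3&\varnothing&S_3A'X_1&E&S_3J_3CX_1X_2
\end{array}
\]
No unitary in row $i$ touches $S_j$ for $j>i$. So Lemma~\ref{lem:many} applies to both $T:=T_1T_2T_3$ and $V:=V_1V_2V_3$, and
\begin{multline*}
\E\big[\norm{(G-T)\Psi}+\norm{(G-V)U\Psi}\big]\le\sqrt{e_1(X_3)}+\sqrt{e_2(\varnothing)}+\sqrt{e_3(\varnothing)}\\
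+\sqrt{d_1(X_2X_3E)}+\sqrt{d_2(X_3E)}+\sqrt{d_3(E)}.
\end{multline*}
Fix phases for which the bracket is at most its mean. The unitary $T_1T_3$ belongs to Alice, $T_2$ to Bob and $V$ to Charlie, so Lemma~\ref{lem:code} gives the code.

For the other term in the minimum defining $\delta_{\rm enc}$, exchange the indices $1$ and $3$ in the construction of $T$ alone. This does not change $G$, since the $G_i$ commute.
\end{proof}

\begin{remark}[Comparison with {\cite[Section 6.1]{CNS}}]\label{rem:compare}
The theorem there has the same six constraints, with smoothing $O(\eps^2)$ and error $O(\sqrt\eps)$. It follows from Theorem~\ref{thm:qmac}, because $\Hm$ and $\Ic$ are nondecreasing in $\eps$.

The proposition there, for general message states, follows term by term. Lemma~\ref{lem:one} allows each entropy its own smoothing parameter, with $4(\eps+\eps')$ in place of $8\eps$, so we may use the parameters of \cite{CNS}. By \eqref{eq:h2} and $\Hm(M_i|J_iR_i)=-H_{\max}^\eps(M_i)$, each of our six errors is then at most its counterpart. Alice's two encoding errors share one square root in \cite{CNS}, which is covered by $\sqrt a+\sqrt b\le\sqrt{2a+2b}$. The two entropic hypotheses of that proposition are not needed.
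\end{remark}

\subsection{The QIC}

Now message $3$ is addressed to Charlie, and messages $1$ and $2$ to Damru. Message $1$ is the part of Alice's input that she gives up in order to help Damru decode Bob.

\begin{proposition}\label{prop:qic}
For every QIC, every control state \eqref{eq:control} and all pure message states $\psi_1,\psi_2,\psi_3$ addressed in this way, there is a code with error at most
\[
2\delta_{\rm enc}+2\Big(\sqrt{d_1(X_2X_3CE)}+\sqrt{d_2(X_3CE)}+\sqrt{d_3(X_1X_2DE)}\Big).
\]
\end{proposition}

\begin{theorem}\label{thm:qic}
Fix a QIC, a control state \eqref{eq:control} and $\eps\in(0,1)$. Suppose that the sums $Q_i+E_i$ satisfy the constraints of Theorem~\ref{thm:qmac}, and that
\begin{align*}
Q_1-E_1&\le\Ic(X_1\rangle D)_\sigma+2\log\eps,\\
Q_2-E_2&\le\Ic(X_2\rangle DX_1)_\sigma+2\log\eps,\\
Q_3-E_3&\le\Ic(X_3\rangle C)_\sigma+2\log\eps.
\end{align*}
Then there is a code with error at most $36\sqrt\eps$ in which message $i$ carries $Q_i$ qubits and uses $E_i$ ebits shared with its receiver.
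\end{theorem}

The inner bound of \cite[Section 6.2]{CNS} follows from the case $E_1=0$, in which Alice and Damru share no entanglement.

\begin{proof}[Proof of Proposition~\ref{prop:qic} and Theorem~\ref{thm:qic}]
Repeat the proof of Proposition~\ref{prop:qmac}, with $F=X_2X_3CE$, $X_3CE$ and $X_1X_2DE$ in the decoding column. Then $V_1$ acts on $S_1J_1D$, $V_2$ on $S_2J_2DX_1$, and $V_3$ on $S_3J_3C$. Again $V_i$ avoids $S_j$ for $j>i$, so Lemma~\ref{lem:many} applies. The unitary $V_1V_2$ belongs to Damru and $V_3$ to Charlie, so Lemma~\ref{lem:code} applies. This proves the proposition. The theorem follows from \eqref{eq:h2} and \eqref{eq:epr} as before.
\end{proof}

\section{Asymptotic IID Analysis}\label{sec:iid}

In \cite{CNS} the iid limit needs a separate argument, because a split rate can be negative. We avoid this by applying the expansion of \cite{CW,CGB} to random erasers. The result is a version of Sen's one-shot pentagon \cite{Sen}. In this section Alice has only message $1$, Bob has message $2$, and $\ket\sigma=\ket\Omega^{X_1A'}\ket\Delta^{X_2B'}$.

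\begin{theorem}\label{thm:pentagon}
Fix a QMAC, such a control state and $\eps\in(0,1)$. There is a code for $(Q_1,E_1,Q_2,E_2)$ with error at most $24\sqrt\eps$ whenever, for $i=1,2$,
\begin{align*}
Q_i+E_i&\le\Hm(X_i)_\sigma+2\log\eps,\\
Q_i-E_i&\le\Hm(X_i|E)_\sigma+2\log\eps,\\
Q_1-E_1+Q_2-E_2&\le\Hm(X_1X_2|E)_\sigma+2\log\eps.
\end{align*}
\end{theorem}

\begin{proof}
Lemmas~\ref{lem:one} and~\ref{lem:many}, with $F=\varnothing$, give $T=T_1\otimes T_2$ with $\E\norm{(G-T)\Psi}\le6\sqrt\eps$.

Let $\rho=\sigma^{X_1X_2E}\otimes\psi_1^{M_1R_1}\otimes\psi_2^{M_2R_2}$, and let $\Lambda_i$ be the map $\Lambda$ for $g_i$. The marginals of $GU\Psi$ and $U\Psi$ on $ER_1R_2$ differ by
\[
(\Lambda_1+\Tr_{S_1})(\Lambda_2+\Tr_{S_2})\rho-\Tr_{S_1S_2}\rho
=\Lambda_1(\Tr_{S_2}\rho)+\Lambda_2(\Tr_{S_1}\rho)+\Lambda_1\Lambda_2(\rho).
\]
By \eqref{eq:smooth}, \eqref{eq:h2} and \eqref{eq:epr}, the first two terms each have expected $1$-norm at most $9\eps$. By independence, $\Lambda_1\Lambda_2$ satisfies \eqref{eq:two} with the factor $2$ replaced by $4$. So the computation \eqref{eq:smooth}, with $X=X_1X_2$ and $M=M_1M_2$, bounds the third term by $\eps+16\eps$.

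Fact~\ref{fact:uhlmann} now gives a unitary $V$ on $S_1S_2J_1J_2C$ with $\E\norm{(G-V)U\Psi}\le\sqrt{35\eps}\le6\sqrt\eps$. Fix phases for which the two lengths sum to at most $12\sqrt\eps$, and apply Lemma~\ref{lem:code}.
\end{proof}

The asymptotic equipartition property \cite{TCR09} gives, for every state $\rho^{XF}$ and every $\eps\in(0,1)$,
\[
\liminf_{n\to\infty}\tfrac1n\Hm(X^n|F^n)_{\rho^{\otimes n}}\ge H(X|F)_\rho,
\]
where $H$ is the von Neumann entropy. Apply Theorem~\ref{thm:pentagon} to $\mathcal N^{\otimes n}$ and $\sigma^{\otimes n}$, and write $I(X\rangle\bar F)=H(X|F)$ for a pure state on $XF\bar F$. It follows that all nonnegative rates per channel use with
\begin{gather*}
Q_1+E_1<H(X_1),\qquad Q_2+E_2<H(X_2),\\
Q_1-E_1<I(X_1\rangle X_2C),\qquad Q_2-E_2<I(X_2\rangle X_1C),\\
Q_1-E_1+Q_2-E_2<I(X_1X_2\rangle C)
\end{gather*}
are achievable with vanishing error. Replacing $\mathcal N$ by its tensor powers gives the regularised QMAC region of \cite[Section 7]{CNS}. That section also states an iid region for the QIC in which the constraints on message $1$ are omitted. We make no claim about that statement.

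\section{Conclusion}

The one-shot rate splitting bounds for the QMAC and the QIC follow from imitating one random operator at both ends of the channel. Successive cancellation needs no entropy inequality, because a random eraser preserves mean square length. The decoding order, and the assignment of messages to receivers, only determine which registers each unitary must avoid. Those registers are exactly the conditioning systems in the rate constraints.

\end{document}
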